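# How the Convergence of Gaussian Turbo Decoding Depends on the Noise Level

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Rusmevichientong and Van Roy conjectured that belief propagation on the turbo decoding graph with Gaussian densities has a star-shaped region of convergence. Equivalently, convergence at one noise level should imply convergence at all higher ones. We disprove this in dimension four and determine all sets of noise levels on which the algorithm can fail. Every finite union of compact intervals is such a set.

We then find what can be deduced in place of the conjecture. Suppose that the spectral radius of the mean recursion is at most $r\le1$ on finitely many intervals of noise levels. We determine its supremum at every other noise level, over models of all dimensions, through an equation between two harmonic measures. For instance, if the algorithm fails only for noise variances in $[a,b]$, then the spectral radius never exceeds $(b/a)^{1/4}$, and this bound cannot be lowered.

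Key words: belief propagation, Gaussian densities, harmonic measure, region of convergence, and turbo decoding.

## 1 Introduction

An iterative decoder is often summarized by a threshold: it works on one side of a critical noise level and fails on the other. For large random codes, this description can be justified by monotonicity under channel degradation [10]. For a fixed finite code, the dynamics are more intricate [1], and it is natural to ask what the behavior at some noise levels says about the behavior at others.

Gaussian densities make this question precise. Rusmevichientong and Van Roy [11] proved that, on the turbo decoding graph, the covariances generated by belief propagation always converge. The means converge when a certain matrix has spectral radius $\rho<1$, and they then give the exact posterior mean. These authors conjectured that the set $\mathcal C$ of pairs of conditional covariance matrices with $\rho<1$ is star-shaped about the origin [11, Section 5.2.1]. They also proved convergence beyond a threshold in a signal-to-noise parameter, and they expected a second threshold below which the algorithm diverges [11, Section 5.2.2].

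A broader theory has since developed. Exactness of the means holds on general graphs [15], and walk-summability [6] and convex decomposability [7] guarantee convergence. Spectral criteria that are necessary and sufficient are available for general linear Gaussian models [2], and enough diagonal loading restores convergence [5]. These results examine one model at one parameter value, or at sufficiently large values. We know of no resolution of the conjecture, and of no sharp comparison between the convergence rates at different noise levels.

In this paper, we fix the observation matrices, assumed to have full column rank as in [11], and vary the noise variance $s$. Our results are as follows.

1. The region $\mathcal C$ is not star-shaped about the origin in dimension four (Proposition 1).

2. The possible sets $\{s:\rho(s)\ge1\}$ are exactly the bounded, relatively closed subsets of $(0,\infty)$ with finitely many components (Theorem 1).

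3. Given that $\rho\le r\le1$ on a finite union of intervals, the supremum of $\rho(s)$ over all models is determined exactly at every other $s$ (Theorem 2). For $r=1$, it has a closed form (Corollary 1).

4. If $\rho\le r<1$ at all noise levels up to $s_0$, then convergence persists below $\kappa(r)s_0$. The optimal dimension-free factor $\kappa(r)$ is explicit, and it grows only like $\log^2(1/r)$ as $r\to0$ (Corollary 2). The conjecture would have made it infinite.

Several of our tools come from earlier work. Analytic continuation of Gaussian message precisions is familiar for pairwise models, where they are related to Green functions on a covering tree; see Watanabe [14]. Our upper bound uses Vesentini's principle that spectral maxima are subharmonic [13, 9]. Our extremal models use Foster's reactance theorem [4] and the classical approximation of Green potentials by Blaschke products [12]. The main new step is to realize the resulting algebraic functions as limits of eigenvalues of turbo decoders.

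The iteration also occurs as expectation consistent inference [8], which Fletcher et al. [3] relate to operator splitting. Theorem 4 in the arXiv version of [3] asserts convergence of the means for arbitrary fixed positive precisions. In that generality it conflicts with the divergent example of [11] and with ours, and we do not use it.

Section 2 fixes notation, and Section 3 presents the counterexample. Section 4 characterizes the sets on which convergence fails. Section 5 contains the sharp bound on the rate. Technical proofs are collected in the appendices.

## 2 Belief Propagation at a Variable Noise Level

Let $x\sim N(0,I)$ take values in $\mathbb R^n$. We observe $y_j=H_jx+\sqrt s\,w_j$ for $j=1,2$, where $w_1,w_2$ are standard Gaussian vectors, independent of each other and of $x$. A *model* is a pair of positive definite matrices $J_j=H_j'H_j$. The covariance of $x$ given $y_j$ is $\Sigma_j=(I+J_j/s)^{-1}$. At $s=1$, this gives exactly the pairs $(\Sigma_1,\Sigma_2)$ allowed by Assumption 1 of [11].

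Belief propagation updates two Gaussian densities with diagonal covariances $C_1,C_2$. Put
$$P=J_1+\tfrac s2I,\qquad Q=J_2+\tfrac s2I,\qquad X=s\left(C_1^{-1}-\tfrac12I\right),\qquad Y=s\left(C_2^{-1}-\tfrac12I\right).$$
With $\delta(\cdot)$ denoting the diagonal part, the covariance update of [11, Lemma 3] becomes
$$X^{+}=\delta\big((P+Y)^{-1}\big)^{-1}-Y,\qquad Y^{+}=\delta\big((Q+X)^{-1}\big)^{-1}-X.\tag{1}$$
If $Y$ is positive and $Y^{\setminus j}$ is $Y$ with its $j$th diagonal entry set to zero, then
$$X^+_{jj}=\frac1{[(P+Y^{\setminus j})^{-1}]_{jj}}=\min_{v:\,v_j=1}v'(P+Y^{\setminus j})v,\tag{2}$$
and similarly for $Y^+$. By [11, Theorem 1], the iteration has a unique positive diagonal fixed point and converges to it from every positive diagonal start. This applies to every positive definite pair $(P,Q)$, since any such pair has the above form for small $s$.

A *quadruple* $\mathbf M=(P,Q,X,Y)$ consists of four positive definite matrices, the last two diagonal. We do not require $(X,Y)$ to be the fixed point. Define
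$$N_1=(X-P)(P+Y)^{-1},\qquad N_2=(Y-Q)(Q+X)^{-1},\qquad T(\mathbf M)=\begin{pmatrix}0&N_1\\N_2&0\end{pmatrix}.$$
Equivalently, $N_1=(X+Y)(P+Y)^{-1}-I$ and $N_2=(X+Y)(Q+X)^{-1}-I$. Let $\varrho(\mathbf M)$ be the spectral radius of $T(\mathbf M)$. Its square is the spectral radius of $N_1N_2$, and it is unchanged when $\mathbf M$ is multiplied by a positive scalar.

When $(X,Y)$ is the fixed point, $T(\mathbf M)$ is the matrix $\mathbf T_{\Sigma_1,\Sigma_2}$ of [11]. We then denote its spectral radius by $\rho(P,Q)$, or by $\rho(s)$ when a model is understood. For a direct sum of models, $\rho(s)$ is the maximum over the summands.

The algorithm converges from every initialization if $\rho(s)<1$ [11, Theorem 2]. The converse also holds. Indeed, if the covariances start at their fixed point, the means follow an affine recursion whose linear part is similar to $T$, and $1$ is never an eigenvalue of $T$ (Lemma 5 below). We therefore call
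$$D=\{s>0:\rho(s)\ge1\}$$
the *divergence set*.

Both questions raised in [11] concern $D$. Given $(\Sigma_1,\Sigma_2)$, let $J_j=\Sigma_j^{-1}-I$. For $0<t\le1$,
$$(t\Sigma_j)^{-1}-\tfrac12I=\tfrac1t\left(J_j+\tfrac{2-t}2I\right),\qquad\text{so}\qquad(t\Sigma_1,t\Sigma_2)\in\mathcal C\iff 2-t\notin D.\tag{3}$$
Multiplying both $J_j$ by a positive constant multiplies $D$ by that constant. The conjecture thus says that $s\notin D$ implies $s'\notin D$ for all $s'>s$. Similarly, the family $\Sigma_j^{-1}+(\beta-1)I$, for which two thresholds were expected, corresponds to $s=2\beta-1$.

## 3 An Example

We use three variables whose differences are measured by $y_1$ and whose sum is measured by $y_2$. A fourth variable contaminates the sum. It can be eliminated by the following lemma, which is proved in Appendix A.

**Lemma 1** *Let $P,Q$ be positive definite, and partition the indices into $V,V_1,V_2$. Suppose that $Q$ has no off-diagonal entries in the rows $V_1$, and that $P$ has none in the rows $V_2$. Then $\rho(P,Q)=\rho(\tilde P,\tilde Q)$, where*
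$$\tilde P=P_{VV}-P_{VV_1}\big((P+Q)_{V_1V_1}\big)^{-1}P_{V_1V},\qquad \tilde Q=Q_{VV}-Q_{VV_2}\big((P+Q)_{V_2V_2}\big)^{-1}Q_{V_2V}.$$

For positive $\alpha_1,\alpha_2,c$ and $d>e>0$, let $\Delta=\frac12\operatorname{diag}(d,d,d,e)$, and define a model by
$$x'J_1x=\alpha_1\!\!\sum_{1\le j<k\le3}\!\!(x_j-x_k)^2+x'\Delta x,\qquad x'J_2x=\alpha_2(x_1+x_2+x_3+cx_4)^2+x'\Delta x.\tag{4}$$

**Lemma 2** *The divergence set of (4) is $\{s>0:\Phi(s)\le10/9\}$, where*
$$\Phi(s)=\left(1+\frac{s+d}{3\alpha_1}\right)\left(1+\frac{s+d}3\left(\frac1{\alpha_2}+\frac{c^2}{s+e}\right)\right).$$
*The function $\Phi$ is strictly convex on $(-e,\infty)$.*

**Proof:** Apply Lemma 1 with $V_1=\emptyset$ and $V_2=\{4\}$. Let $\Pi=\frac13\mathbf{11}'$. Then $\tilde P=p_0\Pi+p_1(I-\Pi)$ and $\tilde Q=q_0\Pi+q_1(I-\Pi)$, where
$$p_0=q_1=\frac{s+d}2,\qquad p_1-p_0=3\alpha_1,\qquad q_0-q_1=3\left(\frac1{\alpha_2}+\frac{c^2}{s+e}\right)^{-1}.$$
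By uniqueness and symmetry, the fixed point consists of multiples of $I$. Rescale the quadruple so that $X+Y=I$. By (1), the matrices $(\tilde P+Y)^{-1}$ and $(\tilde Q+X)^{-1}$ have unit diagonal. Hence
$$N_1=c_1(\mathbf{11}'-I),\qquad N_2=-c_2(\mathbf{11}'-I),$$
with $0<c_1<1$ and $0<c_2<1/2$. In particular, $\rho^2=4c_1c_2<2$.

On the ranges of $\Pi$ and $I-\Pi$, the eigenvalues of $\tilde P+Y$ are $1/(1+2c_1)$ and $1/(1-c_1)$. Those of $\tilde Q+X$ are $1/(1-2c_2)$ and $1/(1+c_2)$. Therefore
$$\Phi=\frac{(p_1+q_1)(p_0+q_0)}{(p_1-p_0)(q_0-q_1)}=\frac{(1+c_1c_2)(1+4c_1c_2)}{9c_1c_2}=\frac19\left(5+\rho^2+\frac4{\rho^2}\right).$$
The right side is strictly decreasing for $\rho^2<2$ and equals $10/9$ at $\rho=1$. Finally, with $t=s+e$, the function $\Phi$ is a positive combination of $t^{-1},1,t,t^2$. ■

**Proposition 1** *There is a pair $(\Sigma_1,\Sigma_2)\in\mathcal C$ of $4\times4$ matrices such that $(t\Sigma_1,t\Sigma_2)\notin\mathcal C$ for all $0<t\le1/2$.*

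**Proof:** Take $\alpha_1=10^4$, $\alpha_2=19600$, $c=1/14$, $d=200$, $e=2$, and $\Sigma_j=(I+J_j)^{-1}$. Then
$$\Phi(s)=\left(1+\frac{s+200}{30000}\right)\left(1+\frac{s+200}{588}\left(\frac1{100}+\frac1{s+2}\right)\right).$$
We have $\Phi(1)>1.124$, $\Phi(3/2)<1.109$, and $\Phi(2)<1.097$. So $1\notin D$, while $[3/2,2]\subset D$ by convexity. Now use (3). ■

This model converges for all $s\in(0,1]$ and for all large $s$. Although it diverges somewhere, it does not diverge at either end of the noise axis, so the expected second threshold is also absent.

## 4 The Divergence Set

The example is flexible enough to generate every possible divergence set.

**Theorem 1** *A set is the divergence set of some model if and only if it is a finite union of intervals of the forms $[a,b]$ and $(0,b]$, with $0<a\le b<\infty$. A union of $k\ge1$ such intervals is realized in dimension $4k$.*

**Proof:** The set $D$ is bounded by [11, Proposition 4]. It is closed in $(0,\infty)$ because $\rho$ is continuous (Lemma 5 below). It is semialgebraic by the Tarski–Seidenberg theorem, so it has finitely many components.

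For the converse, the empty set is realized with $n=1$. By taking direct sums, it remains to realize one interval in dimension four. In (4), choose $\alpha_1=\alpha_2=1/(3\epsilon)$, $c=1$, and $d=e+1$. In the variable $t=s+e$,
$$\Phi=\big(1+\epsilon(t+1)\big)\big(1+\epsilon(t+1)^2/t\big).$$
This function does not depend on $e$. It is strictly convex in $t>0$ and tends to infinity at both ends. Its minimum increases continuously from $1$ to $\infty$ with $\epsilon$, and so equals $10/9$ at some $\epsilon_*$.

For $\epsilon\le\epsilon_*$, the set $\{t>0:\Phi\le10/9\}$ is an interval $[t_-,t_+]$, and
$$D=[t_--e,\,t_+-e]\cap(0,\infty).$$
At $\epsilon=\epsilon_*$, any $e<t_-$ gives a single point. For $\epsilon<\epsilon_*$, the choice $e=t_-$ gives an interval $(0,b]$. As $e$ ranges over $(0,t_-)$, the ratio of the endpoints of $D$ ranges over $(t_+/t_-,\infty)$. Since $t_+/t_-\to1$ as $\epsilon\uparrow\epsilon_*$, every ratio greater than one occurs. Scaling $J_1$ and $J_2$ moves $D$ to the required position. ■

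## 5 Analysis of the Convergence Rate

Theorem 1 suggests that different noise levels are unrelated. They are in fact linked by a bound that does not depend on the dimension or on the conditioning of the model. To state it, we introduce two slit planes,
$$\Omega=\mathbb C\setminus(-\infty,0],\qquad \Lambda=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).$$
The first will contain noise levels, and the second eigenvalues.

Let $E\subset(0,\infty)$ be a nonempty finite union of relatively closed intervals of positive length, possibly unbounded. Let $\omega_E(s)$ be the probability that planar Brownian motion started at $s$ reaches $E$ before leaving $\Omega$. For $0<r\le1$, let $\psi_r(z)$ be the probability that Brownian motion started at $z$ reaches $\{|z|\le r\}$ before leaving $\Lambda$. Each function is a harmonic measure, extended by $1$ on its target set. The following lemma is proved in Appendix B.

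**Lemma 3** *We have $\psi_r(z)\le\psi_r(i|z|)$ for $z\in\Lambda$. On $[r,\infty)$, the function $R\mapsto\psi_r(iR)$ decreases continuously and strictly from $1$ to $0$. Moreover, $\psi_1(iR)=\frac4\pi\arctan(1/R)$ for $R\ge1$.*

For a positive $s\notin E$, we have $0<\omega_E(s)<1$. Hence there is a unique $R_{E,r}(s)>r$ such that
$$\psi_r\big(iR_{E,r}(s)\big)=\omega_E(s).$$

**Theorem 2** *Let $E$ be as above, let $0<r\le1$, and let $s_*\in(0,\infty)\setminus E$.*

(a) *Every model with $\rho\le r$ on $E$ satisfies $\rho(s_*)\le R_{E,r}(s_*)$.*

(b) *For every $R<R_{E,r}(s_*)$, there is a model, of some finite dimension, with $\rho<r$ on $E$ and $\rho(s_*)>R$.*

We prove the two parts in turn and then evaluate the bound in special cases.

### 5.1 The Upper Bound

The proof rests on two lemmas. For a quadruple and a scalar $z$, let $S_z$ be the symmetric matrix of the following quadratic form in $(u,v)$:
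$$(z^2-1)(u'Pu+v'Qv)+(u-zv)'X(u-zv)+(v-zu)'Y(v-zu).\tag{5}$$

**Lemma 4** *For complex symmetric $P,Q,X,Y$ of order $n$, with $P+Y$ and $Q+X$ invertible,*
$$\det S_z=(z^2-1)^n\det(P+Y)\det(Q+X)\det(zI-T).$$
*If $P+Q$ and $X+Y$ are also invertible, then $\pm1$ are not eigenvalues of $T$.*

**Proof:** Let
$$L_z=\begin{pmatrix}z(P+Y)&Q-Y\\P-X&z(Q+X)\end{pmatrix}=\begin{pmatrix}zI&-N_2\\-N_1&zI\end{pmatrix}\begin{pmatrix}P+Y&0\\0&Q+X\end{pmatrix}.$$
Direct multiplication gives $S_z=\begin{pmatrix}zI&-I\\-I&zI\end{pmatrix}L_z$, which proves the identity. In $L_1$, add the second block column to the first, and then subtract the first block row from the second. This gives $\det L_1=\det(P+Q)\det(X+Y)$. The spectrum of $T$ is symmetric about zero, so the second claim follows. ■

**Lemma 5** *For every model, the matrix $T$ at the fixed point extends to a holomorphic function $T(s)$ on $\Omega$. All of its eigenvalues lie in $\Lambda$.*

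**Proof:** Fix $|\theta|<\pi/2$, and let $W_\theta=\{w:\operatorname{Re}(e^{-i\theta}w)>0\}$. These half-planes cover $\Omega$, and each contains the positive axis. Call a matrix $M$ *accretive* if $v^*Mv\in W_\theta$ for all complex $v\ne0$. Such a matrix is invertible. Taking $v=M^{-1}e_j$ shows that $1/[M^{-1}]_{jj}\in W_\theta$.

For $s\in W_\theta$, both $P$ and $Q$ are accretive. Start (1) at $X=Y=sI/2$. The first equality in (2) remains valid for accretive matrices, so the diagonal entries of all iterates are holomorphic maps from $W_\theta$ to itself. They form a normal family and converge for $s>0$. By Vitali's theorem, they converge throughout $W_\theta$ to holomorphic limits. These limits are positive for $s>0$, so they take values in $W_\theta$ by the minimum principle. The iterates do not depend on $\theta$. We thus obtain holomorphic functions $X(s),Y(s)$ and $T(s)$ on $\Omega$.

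Now let $s\in W_\theta$. All four matrices $P,Q,X,Y$ are accretive. For real $z$ with $|z|>1$, expression (5), with conjugate transposes, shows that $S_z$ is accretive. Lemma 4 therefore excludes every real eigenvalue of modulus at least one. ■

**Proof of Theorem 2(a)**

The function $1-\psi_r$ is continuous and subharmonic on $\Lambda$. Define
$$U(s)=\max\{1-\psi_r(z):z\text{ is an eigenvalue of }T(s)\},\qquad s\in\Omega.$$
This function is continuous. Outside a discrete set, the eigenvalues are locally holomorphic in $s$, so $U$ is locally a maximum of subharmonic functions. The discrete set is removable by continuity. Hence $U$ is subharmonic on $\Omega$.

We have $0\le U\le1$ everywhere and $U=0$ on $E$. Thus $U+\omega_E-1$ is bounded and subharmonic on $\Omega\setminus E$. Its upper limit is nonpositive at every boundary point, except possibly $0$ and $\infty$. The extended maximum principle [9] gives $U\le1-\omega_E$. Every eigenvalue $z$ of $T(s_*)$ therefore satisfies
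$$\omega_E(s_*)\le\psi_r(z)\le\psi_r(i|z|).$$
By Lemma 3, $|z|\le R_{E,r}(s_*)$. ■

### 5.2 Extremal Models

The construction relies on four lemmas. Call a matrix or scalar function *admissible* if it is a finite sum
$$A(s)=A_0+\sum_j\frac s{s+\tau_j}A_j,$$
where $A_0$ is positive definite, the other $A_j$ are positive semidefinite, and $\tau_j>0$. Such a function is continuous on $[0,\infty]$. A quadruple $\mathbf M(s)$ is admissible if its four entries are.

The first lemma allows us to prescribe $X$ and $Y$ without solving the fixed point equations. It is proved in Appendix C.

**Lemma 6** *Let $\mathbf M(s)$ be an admissible quadruple, let $\epsilon>0$, and let $0<s_*<\infty$. There is a model such that $\rho(s)\le\varrho(\mathbf M(s))+\epsilon$ for all $s>0$, and $\rho(s_*)\ge\varrho(\mathbf M(s_*))-\epsilon$.*

The next two lemmas, proved in Appendix D, supply quadruples with prescribed spectra.

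**Lemma 7** *Let $G,H$ be even real polynomials, with $G$ monic of degree $k\ge2$ and $\deg H<k$. Let $a(s),b(s)$ be admissible scalar functions. There is a sequence of admissible quadruples of order $k$ for which $\det(zI-T)$ converges coefficientwise, uniformly in $s\in[0,\infty]$, to*
$$\chi_s(z)=G(z)^2+\frac{b(s)}{a(s)}(z^2-1)H(z)^2.$$

Let $\mathbb D$ be the open unit disk. For $0<\gamma<1$, define
$$Z(\zeta)=\frac{2\zeta}{1+\zeta^2},\qquad \ell(s)=\frac{s+\gamma}{1+\gamma s},\qquad \phi_\gamma(s)=\frac{\sqrt{\ell(s)}-1}{\sqrt{\ell(s)}+1}.$$
The function $Z$ maps $\mathbb D$ conformally onto $\Lambda$. The function $\phi_\gamma$ maps the Riemann sphere slit along $[-1/\gamma,-\gamma]$ conformally onto $\mathbb D$. For a nonconstant real monic polynomial $q$ with all zeros in $\mathbb D$, write
$$q^*(\zeta)=\zeta^{\deg q}q(1/\zeta),\qquad B_q=(q/q^*)^2.$$
The Blaschke product $B_q$ is nonnegative on $[-1,1]$. If $q$ is even, then $B_q$ is also nonnegative on the segment $[-i,i]$, and $B_q(i)=1$.

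**Lemma 8** *Let $p,q$ be two such polynomials, with $q$ even. There are $G,H,a,b$ as in Lemma 7 such that, for every $s\in[0,\infty]$, the set of roots of $\chi_s$ is*
$$\{Z(\zeta):\zeta\in\mathbb D,\ B_q(\zeta)=B_p(\phi_\gamma(s))\}.$$

The last lemma is a standard piece of potential theory. A proof is included in Appendix E.

**Lemma 9** *Let $\Gamma\subset\mathbb D$ be either a finite union of closed real intervals of positive length, or a closed Jordan domain symmetric about both axes. Let $h_\Gamma(\zeta)$ be the probability that Brownian motion from $\zeta$ reaches $\Gamma$ before the unit circle. There are nonconstant real monic polynomials $q_N$ with zeros in $\Gamma$, even in the second case, such that*

(a) *$N^{-1}\log|B_{q_N}|\to-h_\Gamma$ uniformly on compact subsets of $\overline{\mathbb D}\setminus\Gamma$;*

(b) *$\limsup_N N^{-1}\log\max_\Gamma|B_{q_N}|\le-1$.*

**Proof of Theorem 2(b)**

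Choose $R_1$ with $\max(R,r)<R_1<R_{E,r}(s_*)$, so that $\psi_r(iR_1)>\omega_E(s_*)$. Let $y\in(0,1)$ satisfy $Z(iy)=iR_1$. For $0<r_1<r$ and $0<\gamma<1$, put
$$\Gamma_1=\phi_\gamma(\overline E),\qquad\Gamma_2=\{\zeta\in\mathbb D:|Z(\zeta)|\le r_1\},$$
where $\overline E$ is the closure in $[0,\infty]$.

By conformal invariance, $h_{\Gamma_1}(\phi_\gamma(s_*))$ is the probability of reaching $E$ from $s_*$ before $[-1/\gamma,-\gamma]$. It decreases to $\omega_E(s_*)$ as $\gamma\downarrow0$. Also,
$$h_{\Gamma_2}(iy)=\psi_{r_1}(iR_1)\ge\psi_r(iR_1r/r_1),$$
because dilation by $r/r_1$ maps the two slits of $\Lambda$ into themselves. We can therefore fix $\gamma$ and $r_1$ so that
$$h_{\Gamma_2}(iy)>h_{\Gamma_1}(\phi_\gamma(s_*)).\tag{6}$$

Fix $r_2\in(r_1,r)$, and let $\Gamma_3=\{\zeta\in\overline{\mathbb D}:|Z(\zeta)|\ge r_2\}$, including $\pm i$. This compact set is disjoint from $\Gamma_2$, so $\max_{\Gamma_3}h_{\Gamma_2}<1$. Apply Lemma 9 to $\Gamma_1$ and $\Gamma_2$, with the same large $N$, to obtain polynomials $p$ and $q$. The preceding inequality and (6) give
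$$\max_{\Gamma_1}|B_p|<\min_{\Gamma_3}|B_q|,\qquad B_q(iy)<B_p(\phi_\gamma(s_*))<1=B_q(i).\tag{7}$$

Let $\chi_s$ be supplied by Lemma 8. By the first part of (7), all roots of $\chi_s$ have modulus less than $r_2$ when $s\in E$. By the second part and the intermediate value theorem, $B_q(iy')=B_p(\phi_\gamma(s_*))$ for some $y'\in(y,1)$. So $\chi_{s_*}$ has the root $Z(iy')$, whose modulus exceeds $R_1$.

The largest modulus of a root is uniformly continuous on bounded sets of monic polynomials of fixed degree. Since $r_2<r$ and $R_1>R$, Lemma 7 followed by Lemma 6, each with a sufficiently small error, produces the required model. ■

### 5.3 Special Cases

The case $r=1$ shows how unstable the algorithm can be on a given divergence set.

**Corollary 1** *Let $D$ be as in Theorem 1, let $E$ be the closure of its complement in $(0,\infty)$, and let $s$ be an interior point of $D$. Over all models with divergence set exactly $D$,*
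$$\sup\rho(s)=\cot\left(\frac\pi4\,\omega_E(s)\right).$$
*For $D=(0,b]$, this equals $\sqrt{b/s}+\sqrt{b/s-1}$. For $D=[a,b]$ with $a<b$, its maximum over $s$ is $(b/a)^{1/4}$, reached at $s=\sqrt{ab}$.*

**Proof:** By continuity, $\rho\le1$ on $E$. The upper bound follows from Theorem 2(a) and Lemma 3. The models in Theorem 2(b) have divergence sets contained in $D$. A direct sum with a model from Theorem 1 makes the divergence set equal to $D$.

For $D=(0,b]$, the map $\sqrt{s/(b-s)}$ takes $\Omega\setminus E$ onto the right half-plane. It gives $\omega_E(s)=\frac2\pi\arcsin\sqrt{s/b}$, and the half-angle formula yields the claim.

For $D=[a,b]$, use $\xi=\sqrt{(s-a)/(b-s)}$ in the same way. It gives
$$\omega_E(s)=\frac2\pi\left(\arctan\xi+\arctan\frac{\sqrt{a/b}}\xi\right).$$
The minimum occurs at $\xi=(a/b)^{1/4}$, that is, at $s=\sqrt{ab}$. Its value is $\frac4\pi\arctan\big((a/b)^{1/4}\big)$. ■

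The case $r<1$ gives a sufficient condition for convergence. It measures how much of the conjectured monotonicity survives.

**Corollary 2** *For $0<r<1$, let $\kappa(r)=1/\sin^2\left(\frac\pi2\psi_r(i)\right)$. If a model has $\rho\le r$ on $(0,s_0]$, then belief propagation converges at every noise level $s<\kappa(r)s_0$. For each $s>\kappa(r)s_0$, some such model has $\rho(s)>1$. As $r\to0$,*
$$\kappa(r)\sim\left(\frac{2\log(1/r)}{\pi\log(1+\sqrt2)}\right)^2.$$

**Proof:** For $E=(0,s_0]$ and $s>s_0$, the map $\sqrt{s-s_0}$ gives $\omega_E(s)=\frac2\pi\arcsin\sqrt{s_0/s}$. Comparing this with $\psi_r(i)$ in Theorem 2 proves the first two claims.

The preimage in $\mathbb D$ of $\{|z|\le r\}$ under $Z$ lies between disks about zero of radii $(1\pm o(1))r/2$. The preimage of $i$ is $i(\sqrt2-1)$. Comparison with harmonic measure in an annulus gives $\psi_r(i)\sim\log(1+\sqrt2)/\log(1/r)$. ■

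## 6 Closing Remarks

Gaussian turbo decoding can pass between convergence and divergence any finite number of times, at prescribed noise levels. Its rates at different noise levels are nevertheless constrained, because its eigenvalues avoid two real rays even when the noise variance is complex. Theorem 2 shows that, for the extremal problem considered here, this constraint gives the exact answer.

Our extremal models arise from several successive limits, and we have not bounded their dimensions or condition numbers. It would be useful to know how quickly the bound is approached as the dimension grows. We have also not decided whether $\mathcal C$ is star-shaped about the origin in dimension three. This is the only remaining case, since the algorithm always converges in dimensions one and two [11], and Proposition 1 extends to higher dimensions by direct sums.

## A Proof of Lemma 1

The matrices $\tilde P,\tilde Q$ are Schur complements of positive definite matrices, so they are positive definite. Let $(X,Y)$ be the fixed point for $(P,Q)$. For $j\in V_1$, equation (1) gives $Y_{jj}=Q_{jj}$, and row and column $j$ of $N_2$ vanish. For $j\in V_2$, likewise, $X_{jj}=P_{jj}$, and row and column $j$ of $N_1$ vanish.

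The $VV$ blocks of $(P+Y)^{-1}$ and $(Q+X)^{-1}$ are therefore $(\tilde P+Y_{VV})^{-1}$ and $(\tilde Q+X_{VV})^{-1}$. Hence $(X_{VV},Y_{VV})$ is the fixed point for $(\tilde P,\tilde Q)$, and the associated matrices $\tilde N_1,\tilde N_2$ are the $VV$ blocks of $N_1,N_2$.

In the expansion of $\operatorname{tr}(N_1N_2)^m$, each index occurs in an entry of $N_1$ and in an entry of $N_2$. Only indices in $V$ contribute. So $N_1N_2$ and $\tilde N_1\tilde N_2$ have the same traces of all positive powers, and thus the same nonzero eigenvalues. ■

## B Proof of Lemma 3

Since $\psi_r$ is even, write $\psi_r(z)=\Psi(z^2)$. The function $\Psi$ equals $1$ on the disk of radius $r^2$, has boundary value $0$ on the ray $(1,\infty)$, and is harmonic outside the closed disk and ray. It is symmetric under conjugation.

Let $\lambda_0$ lie outside the disk and have argument $\theta\in(0,\pi)$. Let $\sigma$ be reflection in the line through zero at angle $(\theta+\pi)/2$, so that $\sigma\lambda_0=-|\lambda_0|$. The open half-plane containing $\lambda_0$ also contains the ray. On this half-plane, with the disk and ray removed, $\Psi\circ\sigma-\Psi$ is bounded and harmonic. It vanishes on the line and the circle, and is nonnegative on the ray. Hence $\Psi(\lambda_0)\le\Psi(-|\lambda_0|)$, which is the first claim.

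For $R\ge r$, the maximum principle now gives $\psi_r<\psi_r(iR)$ on $\Lambda\cap\{|z|>R\}$. This proves strict monotonicity. Checking boundary values gives
$$\psi_1(z)=2-\frac2\pi\left|\arg\frac{1+z}{1-z}\right|,\qquad z\in\Lambda,\ |z|\ge1,$$
which yields the formula for $\psi_1(iR)$. Finally, $\psi_r(iR)\le\psi_1(iR)\to0$ as $R\to\infty$. ■

## C Proof of Lemma 6

We make three approximations, each with arbitrarily small error, and then an exact realization. We repeatedly use the uniform continuity of the spectral radius on bounded sets of matrices of fixed order.

*Step 1: We may assume that $P(\infty)=X(\infty)$.* In this step, write $(P,Q,X,Y)=\mathbf M(\infty)$. For $0\le t\le1$, put
$$P_t=\left[(1-t)(P+Y)^{-1}+t(X+Y)^{-1}\right]^{-1}-Y.$$
The bracket is smaller than $Y^{-1}$, so $P_t$ is positive definite. Replacing $P$ by $P_t$ multiplies $N_1$ by $1-t$ and leaves $N_2$ unchanged. A fine subdivision of this path gives a polygon of quadruples $\mathbf M_0=\mathbf M(\infty),\mathbf M_1,\dots,\mathbf M_m$ on which $\varrho\le\varrho(\mathbf M_0)+\epsilon$. The first and third entries of $\mathbf M_m$ agree.

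Choose $c$ so large that all four entries of each $c\mathbf M_j-\mathbf M_{j-1}$ are positive definite. Then
$$\mathbf M^\tau(s)=\mathbf M(s)+\sum_{j=1}^m\frac s{s+\tau^{2j}}\left(c^j\mathbf M_j-c^{j-1}\mathbf M_{j-1}\right)$$
is admissible and equals $c^m\mathbf M_m$ at infinity.

For $s\le\tau$, this quadruple is within $O(1/\tau)$ of $\mathbf M(s)$. For $\tau^{2j-1}\le s\le\tau^{2j+1}$, with no upper limit when $j=m$, it is within $O(1/\tau)$ of the segment from $c^{j-1}\mathbf M_{j-1}$ to $c^j\mathbf M_j$. Each point of that segment is a positive multiple of a point of the polygon. Thus, for large $\tau>s_*$, we have $\varrho(\mathbf M^\tau(s))\le\varrho(\mathbf M(s))+3\epsilon$ for all $s$, and the two radii differ by at most $\epsilon$ at $s_*$. Replace $\mathbf M$ by $\mathbf M^\tau$.

*Step 2: Adding a weak prior.* Let $\mathbf M_\eta(s)$ be obtained by adding $\eta sI$ to all four entries of $\mathbf M(s)$. Its blocks are
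$$N_1=(X-P)(P+Y+2\eta sI)^{-1},\qquad N_2=(Y-Q)(Q+X+2\eta sI)^{-1}.$$
They are bounded uniformly in $s,\eta\ge0$. By Step 1, $N_1\to0$ as $s\to\infty$, uniformly in $\eta\ge0$, and so does the spectral radius. On bounded ranges of $s$, the blocks converge uniformly as $\eta\to0$. Hence $\varrho(\mathbf M_\eta(s))\to\varrho(\mathbf M(s))$ uniformly on $(0,\infty)$. Fix a small $\eta>0$.

*Step 3: Forcing the fixed point.* Take $L$ copies of each coordinate. Let $\Pi=\mathbf{11}'/L$, and define the admissible functions
$$P_L=P\otimes\Pi+X\otimes(I-\Pi),\qquad Q_L=Q\otimes\Pi+Y\otimes(I-\Pi).$$
By uniqueness, the fixed point for $(P_L+\eta sI,Q_L+\eta sI)$ is invariant under permutations of the copies. Write it as $(X_L\otimes I+\eta sI,\ Y_L\otimes I+\eta sI)$. The variational formula (2) gives
$$\delta(P_L^{-1})^{-1}\le X_L\otimes I\le\delta(P_L).$$
Since $X$ is diagonal,
$$\delta(P_L)=\left(X+\tfrac1L\delta(P-X)\right)\otimes I,\qquad\delta(P_L^{-1})=\left(X^{-1}+\tfrac1L\delta(P^{-1}-X^{-1})\right)\otimes I.$$
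Thus $X_L=X+O(1/L)$, and likewise $Y_L=Y+O(1/L)$, uniformly in $s$.

The matrix $T$ at this fixed point splits along the ranges of $\Pi$ and $I-\Pi$. It is a direct sum of one block equal to $T(\mathbf M_\eta(s))+O(1/L)$ and $L-1$ identical blocks of norm $O(1/L)$. The order of each block is independent of $L$. Therefore
$$\rho(P_L+\eta sI,\,Q_L+\eta sI)\to\varrho(\mathbf M_\eta(s))$$
uniformly in $s>0$. Fix a large $L$.

*Step 4: Realizing the dependence on $s$.* Let $A(s)=P_L(s)/(2\eta)$ and $\hat A(s)=Q_L(s)/(2\eta)$. Write $A(s)=A_0+\sum_j\frac s{s+\tau_j}A_j$. In addition to the existing variables $x$, introduce one vector $w_j$ for each term of this sum. Introduce vectors $\hat w_j$ for $\hat A$ in the same way. Let $J_1$ have the quadratic form
$$x'A_0x+\sum_j\big\|\sqrt{\tau_j}\,w_j-A_j^{1/2}x\big\|^2-\nu\|w\|^2+\nu\|\hat w\|^2.$$
Define $J_2$ from $\hat A$ with the roles of $w$ and $\hat w$ exchanged. Both matrices are independent of $s$, and both are positive definite for small $\nu>0$.

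Apply Lemma 1, with $V_1$ indexing $w$ and $V_2$ indexing $\hat w$. The terms in $\nu$ cancel, and
$$\tilde P=A_0+\sum_j\left(1-\frac{\tau_j}{\tau_j+s}\right)A_j+\frac s2I=A(s)+\frac s2I.$$
Similarly, $\tilde Q=\hat A(s)+\frac s2I$. By scale invariance, this model has $\rho(s)=\rho(P_L+\eta sI,Q_L+\eta sI)$ for all $s>0$. ■

## D Proofs of Lemmas 7 and 8

**Proof of Lemma 7**

Write $G(z)=z^k+\sum g_jz^{j-1}$ and $H(z)=\sum h_jz^{j-1}$, with sums over $j=1,3,\dots,k-1$. For $K>0$, define an admissible quadruple by
$$u'Pu=K\sum_{j\text{ odd}}(u_{j+1}-u_j)^2+\frac{\|u\|^2}K,$$
$$v'Qv=K\sum_{j\text{ even},\,j<k}(v_{j+1}-v_j)^2+K\Big(v_k+\sum g_jv_j\Big)^2+b(s)\Big(\sum h_jv_j\Big)^2+\frac{\|v\|^2}K,$$
$$X=\operatorname{diag}(K,0,K,0,\dots,K,0)+\frac IK,\qquad Y=\operatorname{diag}(0,K,0,K,\dots,0,a(s))+\frac IK.$$

In (5), exactly $2k-1$ squares of linear forms carry a factor $K$. The $k$ forms from $P$ and $Q$ have weight $K(z^2-1)$. The other $k-1$ have weight $K$; they are $u_j-zv_j$ for odd $j$, and $v_j-zu_j$ for even $j<k$.

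Order the variables as $v_1,u_1,u_2,v_2,v_3,u_3,\dots,u_k,v_k$. Each variable after $v_1$ is the last variable of exactly one of these forms, and has coefficient one in it. The $2k-1$ forms, together with $v_1$, are therefore coordinates with Jacobian $\pm1$. When the forms vanish and $v_1=1$, we have
$$v_j=z^{j-1}\ \ (j\text{ odd}),\qquad u_k=z^{k-1},\qquad v_k=z^k-G(z).$$
At this point, (5) equals $a(s)\chi_s(z)+O(1/K)$. Expanding the determinant in the new coordinates gives, for each $z$,
$$K^{1-2k}\det S_z=(z^2-1)^ka(s)\chi_s(z)+O(1/K),$$
uniformly in $s\in[0,\infty]$.

Let $c_K(s)=K^{1-2k}\det(P+Y)\det(Q+X)$. By Lemma 4, $c_K(s)\det(zI-T)\to a(s)\chi_s(z)$ for each $z\ne\pm1$. By interpolation, the convergence holds coefficientwise, uniformly in $s$. Both $\det(zI-T)$ and $\chi_s$ are monic of degree $2k$. So $c_K\to a$ uniformly, and division by $c_K$ completes the proof. ■

**Proof of Lemma 8**

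Let $k=\deg q$, and consider the rational functions
$$\frac{q^*(\zeta)^2+q(\zeta)^2}{(1+\zeta^2)^k},\qquad\frac{q^*(\zeta)^2-q(\zeta)^2}{(1-\zeta^2)(1+\zeta^2)^{k-1}}.$$
Both are real, even, and invariant under $\zeta\mapsto1/\zeta$. Since $q^*(\pm1)=q(\pm1)$, their only possible poles are $\pm i$, which are the poles of $Z$. They are therefore even real polynomials $G_0$ and $H_0$ in $z=Z(\zeta)$. Since $q^*(i)^2=q(i)^2\ne0$, we have $\deg G_0=k$, while $\deg H_0<k$. Divide both by the leading coefficient of $G_0$ to obtain $G$ and $H$.

Next, let
$$F(t)=\frac{1+B_p\big(\frac{t-1}{t+1}\big)}{1-B_p\big(\frac{t-1}{t+1}\big)}.$$
Both $F$ and $1/F$ are odd real rational functions with positive real part for $\operatorname{Re}t>0$. Foster's theorem [4] states that every such function has the form
$$c_\infty t+\frac{c_0}t+\sum_j\frac{c_jt}{t^2+\tau_j},$$
with $\tau_j>0$ and nonnegative coefficients that are not all zero. Put $t=\sqrt{\ell(s)}$, $b(s)=tF(t)$, and $a(s)=t/F(t)$. Then $a$ and $b$ are nonzero nonnegative combinations of $1$, $\ell$, and functions $\ell/(\ell+\tau_j)$. Each nonconstant function in this list is an increasing Möbius function of $s$ that is positive and finite on $[0,\infty]$, and so is admissible. Hence $a$ and $b$ are admissible.

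Write $f=B_p(\phi_\gamma(s))\in[0,1)$, so that $b/a=(1+f)^2/(1-f)^2$. Using $1-Z^2=(1-\zeta^2)^2/(1+\zeta^2)^2$, we obtain
$$G_0(z)^2+\frac ba(z^2-1)H_0(z)^2=\frac{4q^*(\zeta)^4}{(1-f)^2(1+\zeta^2)^{2k}}\,\big(B_q(\zeta)-f\big)\big(1-fB_q(\zeta)\big).$$
Every complex $z$ equals $Z(\zeta)$ for some $\zeta\in\overline{\mathbb D}\setminus\{\pm i\}$. On this set, $q^*$ and $1-fB_q$ do not vanish. Moreover, $B_q(\zeta)=f$ forces $\zeta\in\mathbb D$. This proves the claim. ■

## E Proof of Lemma 9

The function $h_\Gamma$ is continuous on $\overline{\mathbb D}$, superharmonic on $\mathbb D$, harmonic off $\Gamma$, and zero on the unit circle. By the Riesz decomposition theorem [9],
$$h_\Gamma(\zeta)=\int g(\zeta,\alpha)\,d\mu(\alpha),\qquad g(\zeta,\alpha)=\log\left|\frac{1-\bar\alpha\zeta}{\zeta-\alpha}\right|,$$
for a finite nonzero positive measure $\mu$ on $\Gamma$. This measure inherits the symmetries of $\Gamma$.

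Choose nonzero measures $\mu_N$ on $\Gamma$ that converge weakly to $\mu$ and consist of atoms of mass $2/N$, with repetitions allowed. In the second case, take the atoms in groups $\pm\alpha,\pm\bar\alpha$. Let $q_N$ be the monic polynomial with these zeros. Then
$$-N^{-1}\log|B_{q_N}(\zeta)|=\int g(\zeta,\alpha)\,d\mu_N(\alpha).$$
Part (a) follows because $g$ is jointly continuous on $(\overline{\mathbb D}\setminus\Gamma)\times\Gamma$.

For part (b), let $\zeta_N\in\Gamma$ converge to $\zeta$ along a subsequence. For each $M$, the function $\min(g,M)$ is continuous on $\Gamma\times\Gamma$. Along that subsequence,
$$\liminf_N\int g(\zeta_N,\alpha)\,d\mu_N(\alpha)\ge\int\min\big(g(\zeta,\alpha),M\big)\,d\mu(\alpha).$$
As $M\to\infty$, the right side increases to $h_\Gamma(\zeta)=1$. Compactness of $\Gamma$ completes the proof. ■
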